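\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.4cm]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exam}[thm]{Example}
\newtheorem{nota}[thm]{Notation}
\numberwithin{equation}{section}

\DeclareMathOperator{\cau}{\mathsf{Cau}}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\TV}{TV}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vS}{\mathsf{S}}
\newcommand{\vT}{\mathsf{T}}

\title{Causal theories, faithful models, and three-valued variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The causal theory of a directed acyclic graph (DAG) is the free Markov category in which Yin and Zhang derive their generic do-calculus. A causal Bayesian network is a functor from this category to stochastic matrices. We determine how many values the variables must have for such a functor to be faithful, that is, to satisfy no equation between string diagrams beyond those of the theory. Every variable needs two values, and it needs a third exactly when two distinct directed paths lead to it from the same vertex. Almost every network that meets these bounds is faithful. If every variable has at least two values but a required third value is missing, then the equations valid in all networks of that size are not finitely generated over the theory. We also ask how far apart two distinct morphisms can be set by a network with at most $d$ values per variable, chosen for that pair. In the worst case over DAGs of depth at most $\ell$, where $\ell\geq 2$, the best total variation distance is $0$ for $d=2$ and $\Theta(1/\ell)$ for $d=3$. For each fixed $d\geq 2$ it tends to $1-1/\lfloor\sqrt d\rfloor$ as $\ell$ grows.
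\end{abstract}

\maketitle

\section{Introduction}

A directed acyclic graph (DAG) $G$ determines a free Markov category $\cau(G)$, its causal theory, whose morphisms are all the ways of wiring together copies of the mechanisms that $G$ postulates \cite{Fong,JKZ,YZ}. A causal Bayesian network over $G$ interprets these morphisms as stochastic matrices. Yin and Zhang \cite{YZ} characterize, by conditions on treks, when three kinds of equations between causal effects hold in $\cau(G)$, and thereby obtain a generic do-calculus. An equation that holds in the theory holds in every model. As they point out, an equation that fails in the theory may nevertheless hold in a given model; deterministic models, for instance, validate their decomposition rule on every graph. The strongest conceivable improvement of their transfer result would be a single network in which \emph{every} equation has the same truth value as in $\cau(G)$. Such a network is a faithful functor. (The word is used in its categorical sense throughout.)

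In this paper we show that such networks exist, and we determine exactly how small they can be. Call a vertex confluent if two distinct directed paths lead to it from the same vertex. There is a faithful network with prescribed numbers of values if and only if every variable has at least two values and every confluent variable has at least three. Almost every network of such a size is then faithful. So three values suffice on every DAG, whereas two already fail on a triangle. The failure cannot be repaired by finitely many new rules: if all variables have at least two values and some confluent variable has exactly two, then any axiomatization of the valid equations contains equations with arbitrarily many outputs. None of this is visible in the do-calculus itself, because binary networks do distinguish a causal effect from every other morphism.

Three values suffice only narrowly. Given two distinct morphisms, choose a network with at most $d$ values per variable that sets them as far apart as possible in total variation. In the worst case over DAGs whose directed paths have at most $\ell$ edges, the resulting distance for $d=3$ is of order $1/\ell$; we prove matching upper and lower bounds. For every fixed $d\geq2$ we find its exact limit as $\ell$ grows, namely $1-1/\lfloor\sqrt d\rfloor$. Thus the limit is $0$ for three values, $1/2$ for four to eight values, $2/3$ for nine to fifteen, and so on.

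There are two closely related lines of earlier work. The first concerns the completeness of matrices for graphical languages, proved for traced monoidal categories by Hasegawa, Hofmann, and Plotkin \cite{HHP}, for dagger compact closed categories by Selinger \cite{Sel}, and for hypergraph categories by Kissinger \cite{Kis}. The dimensions used in those proofs grow with the diagrams. Selinger discusses whether a fixed dimension would do, and records an identity of Par\'e that rules out dimension two. Our results settle the corresponding question for causal theories; they do not settle it for those other languages. The second is Meek's theorem \cite{Meek} that almost every discrete Bayesian network has only the conditional independences entailed by its graph, for which two values per variable are always enough. We borrow from that setting the device of copying a random value along a path and the passage from one example to almost all parameters. We also rely on the description of free Markov categories by Fritz and Liang \cite{FL}. Diagrams that contain several copies of one mechanism, which are the source of our lower bounds, are familiar as the inflations of \cite{WSF}. To our knowledge, neither the threshold nor the bounds on separation have appeared before.

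Section~\ref{sec:theory} recalls causal theories and their finite models. Section~\ref{sec:faithful} proves the criterion for the existence of a faithful model. Section~\ref{sec:binary} shows that the extra equations of a binary confluent variable are not finitely generated, and Section~\ref{sec:margin} establishes the quantitative bounds.

\section{Causal theories and their finite models}\label{sec:theory}

Throughout, $G$ is a finite simple DAG with vertex set $V$. A directed path may consist of a single vertex. The \emph{depth} of $G$ is the largest number of edges in a directed path.

\subsection{Diagrams and addresses}
The objects of $\cau(G)$ are the words over $V$, with $\emptyset$ the empty word. As a Markov category \cite{Fritz}, it is freely generated by one mechanism $\kappa_v:\pa(v)\to v$ for each $v\in V$, where $\pa(v)$ lists the parents of $v$. We write $\delta$ for duplicates and $\epsilon$ for discards. The following form of string diagrams leaves both implicit.

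\begin{defn}
Let $u=u_1\cdots u_a$ and $w=w_1\cdots w_b$ be words. A \emph{diagram} $\Gamma:u\to w$ is a finite set of \emph{nodes}, each with a \emph{type} in $V$, together with the following data.
\begin{itemize}
\item A list of distinct \emph{input nodes}, of types $u_1,\ldots,u_a$. The other nodes are called \emph{boxes}.
\item For each box of type $v$ and each parent $v'$ of $v$, a node of type $v'$, called the \emph{$v'$-argument} of the box.
\item A list of \emph{output nodes}, of types $w_1,\ldots,w_b$. This list may contain repetitions and input nodes.
\end{itemize}
A node \emph{feeds} the $i$th output if it is reached from the $i$th output node by passing to an argument zero or more times. Every box is required to feed some output.
\end{defn}

We use the theorem of Fritz and Liang \cite{FL} on free Markov categories, which for our generators reads as follows. \emph{The morphisms $u\to w$ of $\cau(G)$ correspond bijectively to the isomorphism classes of diagrams $u\to w$. The monoidal product is juxtaposition. Composition glues outputs to inputs and then deletes the boxes that feed no output.} A box of type $v$ stands for a copy of $\kappa_v$. The \emph{marginal} of a morphism on a set of outputs is obtained by discarding the other outputs. The causal effects $[v\|t]$ of \cite[\S 3.3]{YZ} have diagrams with at most one box of each type.

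\begin{defn}
An \emph{address} for diagrams $u\to w$ is a pair $\alpha=(i,p)$, where $p$ is a directed path in $G$ ending at $w_i$. Its \emph{type} is the first vertex of $p$. Start at the $i$th output node of $\Gamma$ and read $p$ backwards, passing each time to the argument of the indicated type. If this can be done to the end, the nodes visited form the \emph{route} of $\alpha$, and the last one is denoted by $\Gamma(\alpha)$. If an input node stops the process earlier, $\Gamma(\alpha)$ is undefined.

Let $\Gamma,\Gamma':u\to w$. A \emph{clash} is an address $\alpha$ such that $\Gamma(\alpha)$ and $\Gamma'(\alpha)$ are both defined and, for some $k$, exactly one of them is the $k$th input node. A \emph{disagreement} is a pair of addresses $\alpha,\beta$ of the same type that lead to boxes in both diagrams and satisfy exactly one of the equalities $\Gamma(\alpha)=\Gamma(\beta)$ and $\Gamma'(\alpha)=\Gamma'(\beta)$.
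\end{defn}

The next lemma complements the invariance of directed paths and splitter paths used in \cite[\S 4]{YZ}.

\begin{lem}\label{lem:witness}
If $\Gamma$ and $\Gamma'$ have no clash, then an address leads to a box in one of them exactly when it does in the other. If they have no disagreement either, then they are isomorphic.
\end{lem}

\begin{proof}
Suppose there is no clash. By induction on the length of the path, $\Gamma(\alpha)$ is defined exactly when $\Gamma'(\alpha)$ is, and it is the $k$th input node exactly when $\Gamma'(\alpha)$ is. This gives the first claim. Every box has an address, so in the absence of disagreements $\Gamma(\alpha)\mapsto\Gamma'(\alpha)$ is a well-defined bijection between the boxes. Together with the matching of the input nodes, it preserves types, arguments, and outputs.
\end{proof}

\subsection{Finite models}
A \emph{model} $F$ assigns a finite nonempty set of values $F(v)$ to each vertex and a stochastic matrix $F(\kappa_v)$ to each mechanism. It extends to a strong Markov functor $\cau(G)\to\mathsf{FinStoch}$; this is the categorical form of a causal Bayesian network. To evaluate $F(f)$, give values to the input nodes of the diagram of $f$, draw the value of each box from its mechanism given the values of its arguments, using fresh randomness for each box, and read the outputs.

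The \emph{size} of $F$ is the family $\mathbf d=(d_v)$ with $d_v=|F(v)|$. The models of size $\mathbf d$ are parametrized by a product of simplices, and ``almost every'' refers to Lebesgue measure on it. A model \emph{separates} two parallel morphisms $f,g$ if $F(f)\neq F(g)$, and is \emph{faithful} if it separates all distinct parallel morphisms. We write $\|F(f)-F(g)\|$ for the largest total variation distance between the two output distributions, taken over all values of the inputs.

\begin{rem}\label{rem:generic}
Values can be added to a model without decreasing $\|F(f)-F(g)\|$: let the mechanisms treat each new value as some old one and never produce a new one. Also, the entries of $F(f)-F(g)$ are polynomials in the parameters. Hence if some model with at most $d_v$ values at each $v$ separates $f$ and $g$, then the models of size $\mathbf d$ that separate them form an open set of full measure.
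\end{rem}

\section{The existence of faithful models}\label{sec:faithful}

We begin with an equation that binary models cannot refute.

\begin{exam}\label{ex:triangle}
Let $G$ have the edges $r\to a\to c$ and $r\to c$, and put $\varphi=\kappa_c\circ(1_r\otimes\kappa_a):rr\to c$. Draw $r_0,r_1,r_2$ independently from $\kappa_r$, and output the pair
\[
\bigl(\varphi(r_1,r_0),\ \varphi(r_2,r_1)\bigr).
\]
This is a morphism $\emptyset\to cc$. Swapping its outputs changes it, since the shared box reaches the first output directly and the second through $a$. However, the two outputs have the same distribution in every model. If $c$ is binary, this forces the outcomes $(0,1)$ and $(1,0)$ to be equally likely, and the swap has no effect.
\end{exam}

\begin{defn}
A vertex $c$ is \emph{confluent} if there are two distinct directed paths that start at the same vertex and end at $c$.
\end{defn}

\begin{thm}\label{thm:faithful}
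For a family $\mathbf d=(d_v)$ of positive integers, the following are equivalent.
\begin{enumerate}
\item Some model of size $\mathbf d$ is faithful.
\item Any two distinct parallel morphisms are separated by some model of size $\mathbf d$.
\item We have $d_v\geq2$ for every $v$, and $d_v\geq3$ for every confluent $v$.
\end{enumerate}
When these hold, the faithful models of size $\mathbf d$ form an open set of full measure. In particular, some of them have only positive rational entries.
\end{thm}

To tell whether two addresses lead to the same box, one would like to copy its value along both paths. Where the paths meet, a mechanism does not know which of the two signals it is meant to carry, and carrying two bits takes four values. The following lemma makes do with three, by making one signal rare and giving it priority.

\begin{lem}\label{lem:three}
Let $G$ have depth at most $\ell$, and let $f\neq g$ be parallel morphisms. There is a model $F$, with at most three values at confluent vertices and two at all others, such that
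\[
\|F(f)-F(g)\|>\frac{1}{e(\ell+2)}.
\]
If the diagram of $f$ or of $g$ has at most one box of each type, then $F$ can be taken binary.
\end{lem}

\begin{proof}
Let $\Gamma,\Gamma'$ be the two diagrams, in an order to be chosen. Suppose first that there is a clash $\alpha=(i,p)$, say with $\Gamma(\alpha)$ the $k$th input node. Use the values $0,1$. Let each vertex of $p$ other than the first copy its predecessor on $p$, and let all other mechanisms be constantly $0$. Set the $k$th input to $1$ and the others to $0$. Then the $i$th output is $1$ in $\Gamma$ and $0$ in $\Gamma'$, so the distance is $1$.

Now suppose there is no clash. By Lemma~\ref{lem:witness} there is a disagreement. Regard an address $(i,p)$ as a set of edges, consisting of those of $p$ and one extra final edge labelled $i$. Choose a disagreement $\alpha=(i,p)$, $\beta=(j,q)$ whose symmetric difference is as small as possible. Let $r$ be its type, and order the diagrams so that
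\[
\Gamma'(\alpha)=\Gamma'(\beta),\qquad x:=\Gamma(\alpha)\neq\Gamma(\beta)=:y.
\]
Call a vertex $v$ common to $p$ and $q$
\begin{itemize}
\item \emph{early} if $p$ and $q$ coincide from $r$ to $v$;
\item \emph{late} if $i=j$ and $p$ and $q$ coincide from $v$ on;
\item \emph{crossing} otherwise.
\end{itemize}
Since $\alpha\neq\beta$, no vertex is both early and late. The late vertices form a common final segment of $p$ and $q$, which is nonempty exactly when $i=j$. Every crossing vertex is confluent, and there are at most $\ell$ of them.

For a common vertex $v$, let $\gamma_v$ be the address that follows $p$ from $r$ to $v$ and $\beta$ from there on. We claim that
\begin{equation}\label{eq:hybrid}
\Gamma(\gamma_v)\neq x\quad\text{for every crossing }v.
\end{equation}
By acyclicity, the symmetric difference of $\alpha$ and $\beta$ splits into a part before $v$ and a part after $v$. Both parts are nonempty, and they are the symmetric differences of $\gamma_v$ with $\beta$ and with $\alpha$, respectively. By minimality, neither $\alpha,\gamma_v$ nor $\gamma_v,\beta$ is a disagreement. If $\Gamma(\gamma_v)=x$, then $\gamma_v$ leads to a box in both diagrams. The first pair then gives $\Gamma'(\gamma_v)=\Gamma'(\alpha)=\Gamma'(\beta)$, and the second gives $\Gamma(\gamma_v)=y$, a contradiction. This proves \eqref{eq:hybrid}.

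Put $\theta=1/(\ell+2)$, and define the model as follows.
\begin{itemize}
\item The mechanism of $r$ ignores its arguments. It outputs $\vS$ with probability $\theta$ and $\vT$ otherwise.
\item Let $v\neq r$ be a vertex of $p$ or $q$ that is not late. Its mechanism outputs $\vS$ if $v$ is on $p$ and its predecessor on $p$ has value $\vS$. Failing that, it outputs $\vT$ if $v$ is on $q$ and its predecessor on $q$ has value $\vT$. Failing both, it outputs $*$.
\item The first late vertex, if there is one, outputs $1$ if its predecessor on $p$ has value $\vS$ and its predecessor on $q$ has value $\vT$, and $0$ otherwise. Subsequent late vertices copy this bit.
\item All other mechanisms are constantly $0$, with value set $\{0,1\}$.
\end{itemize}
Early vertices need only the values $\vS,\vT$. Vertices on $p$ alone need only $\vS,*$, and those on $q$ alone need only $\vT,*$. So only crossing vertices have three values.

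Give every input a value other than $\vS$. Let $E$ be the event that the $i$th output is $1$, if $i=j$, and the event that the $i$th output is $\vS$ and the $j$th is $\vT$, if $i\neq j$. In either diagram, $E$ occurs exactly when, apart from nodes of late type, the whole route of $\alpha$ carries $\vS$ and the whole route of $\beta$ carries $\vT$. In $\Gamma'$ the two routes end at the same box, so $E$ has probability $0$.

In $\Gamma$, suppose that $x$ has value $\vS$, that $y$ has value $\vT$, and that $\Gamma(\gamma_v)$ has value $\vT$ whenever $v$ is crossing and $\Gamma(\gamma_v)$ is a box. The boxes of type $r$ are independent, so by \eqref{eq:hybrid} this has probability at least
\[
\theta(1-\theta)^{\ell+1}>\frac1{e(\ell+2)}.
\]
We check that $E$ then occurs. Since $\vS$ has priority, it travels from $x$ along the route of $\alpha$ through all nodes that are not of late type. The value $\vT$ travels likewise from $y$ along the route of $\beta$, unless it is displaced by $\vS$ at a node whose type $v$ is early or crossing. Tracing that $\vS$ back along $p$, and recalling that no input has value $\vS$, we find that $\Gamma(\gamma_v)$ would be a box with value $\vS$. This is excluded for crossing $v$ by assumption, and for early $v$ because $\gamma_v=\beta$. The stated bound follows.

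Finally, suppose that one diagram has at most one box of each type. It must be $\Gamma'$. If $v$ were crossing, the routes of $\alpha$ and $\beta$ in $\Gamma'$ would pass through the same box of type $v$, whence $\Gamma'(\gamma_v)=\Gamma'(\alpha)$. Then $\Gamma(\gamma_v)$ is a box by Lemma~\ref{lem:witness}, and it equals $x$ because $\alpha,\gamma_v$ is not a disagreement. This contradicts \eqref{eq:hybrid}. So there is no crossing vertex, and the model is binary.
\end{proof}

For the converse we extend Example~\ref{ex:triangle} to every confluent vertex and to any number of outputs.

\begin{nota}\label{nota:chain}
For a vertex $c$, let $\tau_c:\emptyset\to c$ be the diagram in which distinct addresses lead to distinct boxes. Its boxes are the directed paths ending at $c$. Suppose that $p\neq q$ are directed paths from $r$ to $c$. The box $p$ and everything upstream of it form a copy of $\tau_r$, and so do $q$ and everything upstream of it. These two copies are disjoint, since a directed path visits $r$ at most once.

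Take $k$ copies of $\tau_c$. For each $1\leq i<k$, identify the $\tau_r$ at $p$ in the $i$th copy with the $\tau_r$ at $q$ in the $(i+1)$th. Call the resulting morphism $h_k:\emptyset\to c^k$, and let $\bar h_k$ be $h_k$ with the order of its outputs reversed.
\end{nota}

\begin{lem}\label{lem:reverse}
For $k\geq2$ we have $h_k\neq\bar h_k$. Nevertheless, $F(h_k)=F(\bar h_k)$ in every model in which $c$ has two values.
\end{lem}

\begin{proof}
The addresses $(1,p)$ and $(2,q)$ lead to the same box in $h_k$ but not in $\bar h_k$. Now let $F(c)=\{0,1\}$, and let $m_j$ be the probability that all outputs of $F(h_j)$ are $1$. The marginal of $h_k$ on a set $S\subseteq\{1,\ldots,k\}$ is the monoidal product of the morphisms $h_{|J|}$, where $J$ runs through the maximal intervals in $S$. So the probability that all outputs in $S$ are $1$ is $\prod_J m_{|J|}$, which is unchanged when $S$ is reflected. By inclusion--exclusion, these probabilities determine a distribution on $\{0,1\}^k$.
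\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:faithful}]
Clearly (1) implies (2). Assume (2). If $d_v=1$, then no model separates the identity on $vv$ from the symmetry. If $c$ is confluent and $d_c=2$, then no model separates $h_2$ from $\bar h_2$. So (3) holds.

Assume (3). By Lemma~\ref{lem:three} and Remark~\ref{rem:generic}, each pair $f\neq g$ is separated on an open set of full measure. It remains to see that finitely many pairs decide faithfulness. A clash or a disagreement involves at most two outputs, so the marginals of $f$ and $g$ on those outputs are already distinct. Drop the inputs that feed no output in either marginal. What is left is a pair of distinct morphisms with at most two outputs, whose numbers of nodes are bounded in terms of $G$. There are finitely many such pairs, and a model that separates all of them separates $f$ and $g$. This proves (1) and the final claims.
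\end{proof}

Thus almost every three-valued network satisfies exactly the equations of $\cau(G)$. A faithful binary network exists if and only if any two vertices of $G$ are joined by at most one directed path. For the equations of the do-calculus, on the other hand, the third value is never needed.

\begin{cor}
Suppose that $d_v\geq2$ for all $v$. Almost every model of size $\mathbf d$ separates every causal effect from every other parallel morphism. In particular, it satisfies an instance of one of the three equations in \cite[Corollary~4.12]{YZ} only if the corresponding $t$-separation condition holds.
\end{cor}

\begin{proof}
Apply the last sentence of Lemma~\ref{lem:three} and Remark~\ref{rem:generic} to the countably many pairs in question. Each of the three equations has a causal effect on its left-hand side, and by \cite[Theorems~4.8, 4.10, 4.11]{YZ} it holds in $\cau(G)$ only under the corresponding condition.
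\end{proof}

\section{The equations of a binary variable}\label{sec:binary}

One might hope to accommodate binary variables by adding a few rules to the theory, such as the equation of Example~\ref{ex:triangle}. We now show that no finite list of rules is enough.

For this section, fix $\mathbf d$ with $d_v\geq2$ for all $v$ and $d_c=2$ for some confluent $c$. Write $f\equiv g$ if $F(f)=F(g)$ for all models of size $\mathbf d$. A set of equations \emph{generates} $\equiv$ if $\equiv$ is the least equivalence relation on parallel morphisms of $\cau(G)$ that contains the set and is preserved by composition and the monoidal product.

\begin{thm}\label{thm:infinite}
There is no $m$ such that $\equiv$ is generated by equations with at most $m$ outputs. In particular, it is not generated by finitely many equations.
\end{thm}

The idea is that $h_k$ can be reversed as a whole but not a piece at a time. Take two distinct paths from a common vertex to $c$, and drop their common initial edges, so that they start at a vertex $r$ with different edges. Call them $p$ and $q$. Let $b$ be the first vertex of $p$ after $r$ that lies on $q$, and redefine $q$ to follow $p$ from $b$ on. Then $p$ and $q$ are the only paths from $r$ to $c$ whose edges all lie in $p\cup q$. Form $h_k$ from these two paths.

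Say that a diagram $\Gamma:\emptyset\to c^k$ is \emph{forward at $i$} if $\Gamma(i,p)=\Gamma(i+1,q)$, and \emph{backward at $i$} if $\Gamma(i,q)=\Gamma(i+1,p)$. Thus $h_k$ is forward at every $i<k$, and $\bar h_k$ is backward at every $i<k$.

\begin{lem}\label{lem:rigid}
Suppose that $k\geq2$ and $\Gamma\equiv h_k$. Then no box of $\Gamma$ feeds more than two outputs. At each $i<k$, the diagram $\Gamma$ is forward or backward but not both, and the direction is the same for all $i$.
\end{lem}

\begin{proof}
For a set $H$ of edges, a vertex $v$, and a set $S$ of outputs, let $N(H,v,S)$ be the number of distinct boxes with an address $(i,p')$ of type $v$ such that $i\in S$ and all edges of $p'$ lie in $H$. Consider the binary model in which $\kappa_v$ is a fair coin and every other mechanism takes the disjunction of its arguments along edges in $H$, the empty disjunction being $0$. The probability that all outputs in $S$ are $0$ is $2^{-N(H,v,S)}$. By Remark~\ref{rem:generic}, these numbers are therefore the same for $\Gamma$ as for $h_k$.

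First let $H$ contain all edges. If $|i-j|\geq2$, then $N(H,v,\{i,j\})=N(H,v,\{i\})+N(H,v,\{j\})$ for every $v$, since this holds in $h_k$. So no box of $\Gamma$ feeds both $i$ and $j$, and the first claim follows.

Next let $v=r$. Taking $H=p$ shows that the boxes $\Gamma(1,p),\ldots,\Gamma(k,p)$ are distinct, and taking $H=q$ shows the same for $q$. For $H=p\cup q$ we have $N(H,r,\{i\})=2$ and $N(H,r,\{i,i+1\})=3$. Hence $\Gamma$ is forward or backward at $i$, and not both. If it were forward at $i$ and backward at $i+1$, then
\[
\Gamma(i,p)=\Gamma(i+1,q)=\Gamma(i+2,p),
\]
which is impossible. The opposite change of direction would give $\Gamma(i,q)=\Gamma(i+2,q)$, which is impossible too.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:infinite}]
Suppose that equations with at most $m$ outputs generate $\equiv$, and let $k=4m+2$. By Lemma~\ref{lem:reverse}, $h_k\equiv\bar h_k$. So $h_k$ is connected to $\bar h_k$ by finitely many steps, each of which replaces
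\[
\Gamma=g_2\circ(f\otimes1_z)\circ g_1\qquad\text{by}\qquad\Gamma'=g_2\circ(f'\otimes1_z)\circ g_1,
\]
where $f,f':u\to w$ are the two sides of a generating equation. All morphisms along the way are equivalent to $h_k$. By Lemma~\ref{lem:rigid}, in some step $\Gamma$ is forward everywhere and $\Gamma'$ is backward everywhere.

Call an output \emph{touched} if, in the diagram of $g_2$, it is fed by one of the at most $m$ input nodes belonging to $w$. Such an input node, if it feeds any output, becomes a box of $\Gamma$, because $\Gamma$ has no inputs. It therefore feeds at most two outputs. So at most $2m$ outputs are touched, and since $k-1>4m$ there are two consecutive untouched outputs $i$ and $i+1$.

The marginal of $g_2$ on these two outputs factors through $\epsilon_w\otimes1_z$. As $\epsilon_w\circ f=\epsilon_u=\epsilon_w\circ f'$, the marginals of $\Gamma$ and $\Gamma'$ on them are equal in $\cau(G)$. So $\Gamma'$ is forward at $i$ as well as backward at $i$, contradicting Lemma~\ref{lem:rigid}.
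\end{proof}

\section{The margin of separation}\label{sec:margin}

The distance obtained in Lemma~\ref{lem:three} shrinks with the depth of the graph. We show in this section that this is unavoidable with three values, and we determine what can be gained from more.

\begin{defn}
For $d\geq2$, let
\[
\Delta_d(\ell)=\inf_{G,\ f\neq g}\ \sup_F\ \|F(f)-F(g)\|,
\]
where $G$ ranges over the DAGs of depth at most $\ell$, $f$ and $g$ over the distinct parallel morphisms of $\cau(G)$, and $F$ over the models with at most $d$ values per variable.
\end{defn}

\begin{thm}\label{thm:margin}
Let $\ell\geq2$.
\begin{enumerate}
\item $\Delta_2(\ell)=0$.
\item $\dfrac1{e(\ell+2)}\leq\Delta_3(\ell)\leq\dfrac{16}{\ell-1}$.
\item For every $d\geq2$ we have $\Delta_d(\ell)\geq1-1/\lfloor\sqrt d\rfloor$, and
\[
\lim_{\ell\to\infty}\Delta_d(\ell)=1-\frac1{\lfloor\sqrt d\rfloor}.
\]
\end{enumerate}
\end{thm}

The upper bounds in (2) and (3) come from one family of examples, in which two independent signals must pass repeatedly through the same variable. Loss of information under bounded memory on trees has been studied in a different setting in \cite{JKLM}; the arguments below do not rely on that work.

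\begin{exam}\label{ex:tower}
Let $G_n$ have the vertices $c_0,\ldots,c_n,a_1,\ldots,a_n$ and the edges
\[
c_{k-1}\to a_k\to c_k,\qquad c_{k-1}\to c_k\qquad(1\leq k\leq n).
\]
Its depth is $2n$. Let $p$ be the path from $c_0$ to $c_n$ that avoids every $a_k$, and $q$ the one that visits every $a_k$. We compare $f_n=h_2$, formed as in Notation~\ref{nota:chain}, with $g_n=\tau_{c_n}\otimes\tau_{c_n}$. These are distinct, as they have different numbers of boxes.

Fix a model $F$, and let $\varphi_k$ be the image of $\kappa_{c_k}\circ(1\otimes\kappa_{a_k}):c_{k-1}c_{k-1}\to c_k$. Put $\mu_k=F(\tau_{c_k})$ and $\pi=\mu_0$, so that $\mu_k=\varphi_k\circ(\mu_{k-1}\otimes\mu_{k-1})$. Define channels from $F(c_0)$ to $F(c_k)$ by $L_0=R_0=1$ and
\[
L_k=\varphi_k\circ(L_{k-1}\otimes\mu_{k-1}),\qquad R_k=\varphi_k\circ(\mu_{k-1}\otimes R_{k-1}).
\]
Then $L_k\circ\pi=R_k\circ\pi=\mu_k$. Writing
\[
D_k=\TV\bigl((L_k\otimes R_k)\circ\delta\circ\pi,\ \mu_k\otimes\mu_k\bigr),
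\]
we have $\|F(f_n)-F(g_n)\|=D_n$. The sequence $D_k$ is nonincreasing, since both distributions at level $k$ arise from those at level $k-1$ through the same channel.

The passage from level $k-1$ to level $k$ can be realized on one probability space. Let $(X,Z)$ and $(X',Z')$ be independent pairs, where $X$ and $X'$ have law $\pi$, $Z$ is drawn from $L_{k-1}$ given $X$, and $Z'$ from $R_{k-1}$ given $X'$. Draw $Z^+$ from $\varphi_k$ given $(Z,Z')$. Then the channel from $X$ to $Z^+$ is $L_k$, and that from $X'$ to $Z^+$ is $R_k$. Moreover, $X$ is independent of $Z^+$ given $Z$, and $X'$ is independent of $Z^+$ given $Z'$.
\end{exam}

\begin{lem}\label{lem:ternary}
If every variable of $G_n$ has at most three values, then $D_n\leq8/n$.
\end{lem}

\begin{proof}
Fix a value $\xi$ of $c_0$ with $\pi_\xi>0$, and put
\[
l_k=\pi_\xi\sum_z|L_k(z\mid\xi)-\mu_k(z)|,\qquad r_k=\pi_\xi\sum_z|R_k(z\mid\xi)-\mu_k(z)|.
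\]
Thus $l_0=r_0=2\pi_\xi(1-\pi_\xi)$. In the passage from level $k-1$ to level $k$, let
\[
A=P(X=\xi\mid Z)-\pi_\xi,\qquad B=P(X'=\xi\mid Z')-\pi_\xi.
\]
These are independent, have mean zero, and are bounded by $1$ in absolute value. By Bayes' rule and the conditional independences above,
\[
l_{k-1}=\E|A|,\quad r_{k-1}=\E|B|,\quad l_k=\E\bigl|\E[A\mid Z^+]\bigr|,\quad r_k=\E\bigl|\E[B\mid Z^+]\bigr|.
\]
Let $\lambda,\rho\in\{1,-1\}$ be the signs of $\E[A\mid Z^+]$ and $\E[B\mid Z^+]$, taking the sign of $0$ to be $1$. Then $l_k=\E[\lambda A]$ and $r_k=\E[\rho B]$, so
\begin{equation}\label{eq:loss}
l_{k-1}-l_k=2\,\E\bigl[|A|\,\mathbf 1_{\lambda A<0}\bigr],\qquad r_{k-1}-r_k=2\,\E\bigl[|B|\,\mathbf 1_{\rho B<0}\bigr].
\end{equation}
In particular, both sequences are nonincreasing.

The pair $(\lambda,\rho)$ is a function of $Z^+$, which has at most three values. So it misses one of the four sign pairs, say $(\lambda_0,\rho_0)$. Whenever $\lambda_0A>0$ and $\rho_0B>0$, we must therefore have $\lambda A<0$ or $\rho B<0$. Since $\min(|A|,|B|)\geq|A||B|$, it follows that, almost surely,
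\[
|A|\,\mathbf 1_{\lambda A<0}+|B|\,\mathbf 1_{\rho B<0}\geq(\lambda_0A)_+\,(\rho_0B)_+,
\]
where $t_+=\max(t,0)$. By independence and centering, the right-hand side has expectation $l_{k-1}r_{k-1}/4$. So \eqref{eq:loss} gives
\[
(l_{k-1}-l_k)+(r_{k-1}-r_k)\geq\tfrac12\,l_{k-1}r_{k-1}\geq\tfrac12\,l_nr_n.
\]
Summing over $k$, we obtain $l_nr_n\leq8\pi_\xi(1-\pi_\xi)/n$.

Finally, the difference of the two distributions in the definition of $D_n$, at the outcome $(z,z')$, equals
\[
\sum_\xi\pi_\xi\bigl(L_n(z\mid\xi)-\mu_n(z)\bigr)\bigl(R_n(z'\mid\xi)-\mu_n(z')\bigr).
\]
Hence, summing over the at most three values with $\pi_\xi>0$,
\[
D_n\leq\frac12\sum_\xi\frac{l_n(\xi)\,r_n(\xi)}{\pi_\xi}\leq\frac4n\sum_\xi(1-\pi_\xi)\leq\frac8n.\qedhere
\]
\end{proof}

For general $d$ we pass to a level at which almost no information is lost. We use the data processing inequality, the chain rule, and the continuity of mutual information on finite sets \cite{CT}.

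\begin{lem}\label{lem:limit}
Fix $d\geq2$ and $\eta>0$, and put $s=\lfloor\sqrt d\rfloor$. For all sufficiently large $n$, every model of $G_n$ with at most $d$ values per variable has $D_n<1-1/s+\eta$.
\end{lem}

\begin{proof}
Suppose not, and take a counterexample for each of infinitely many $n$. We may assume that all value sets are $\{1,\ldots,d\}$. The mutual information between the input and the output of $L_k$, with input law $\pi$, lies in $[0,\log d]$ and is nonincreasing in $k$. Its decrease from level $k-1$ to level $k$ is $I(X;Z\mid Z^+)$. The same holds for $R_k$. So in each counterexample there is a $k$ for which
\[
I(X;Z\mid Z^+)+I(X';Z'\mid Z^+)\leq\frac{2\log d}{n},
\]
and we also have $D_{k-1}\geq D_n\geq1-1/s+\eta$.

The quadruples $(\pi,L_{k-1},R_{k-1},\varphi_k)$ lie in a compact set. Let $(\pi,L,R,\varphi)$ be a subsequential limit as $n\to\infty$, and form $X,Z,X',Z',Z^+$ from it as in Example~\ref{ex:tower}. By continuity, $L\circ\pi=R\circ\pi=:\mu$, both conditional informations vanish, and $J=(L\otimes R)\circ\delta\circ\pi$ satisfies
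\begin{equation}\label{eq:far}
\TV(J,\mu\otimes\mu)\geq1-1/s+\eta.
\end{equation}

Let $U$ be the conditional distribution of $X$ given $Z$, and $U'$ that of $X'$ given $Z'$, regarded as random vectors. Now $X$ is independent of $Z^+$ given $Z$, and also of $Z$ given $Z^+$. So $U$ is almost surely equal to the conditional distribution of $X$ given $Z^+$, and is thus a function of $Z^+$. The same is true of $U'$. Since $U$ and $U'$ are independent, the product of the sizes of their supports is at most $d$. One of the supports, say that of $U$, therefore has at most $s$ elements.

Under $J$, the conditional distribution of the second coordinate, given that the first is $z$, equals $\sum_\xi P(X=\xi\mid Z=z)\,R(\,\cdot\mid\xi)$. It depends on $z$ only through the corresponding value $u$ of $U$; call it $\nu_u$, and put $w_u=P(U=u)$. Since $\mu=\sum_uw_u\nu_u$, we have $\TV(\nu_u,\mu)\leq1-w_u$. Consequently
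\[
\TV(J,\mu\otimes\mu)=\sum_uw_u\TV(\nu_u,\mu)\leq1-\sum_uw_u^2\leq1-\frac1s,
\]
contradicting \eqref{eq:far}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:margin}]
Claim (1) follows from Example~\ref{ex:triangle}, whose graph has depth $2$. In (2), the lower bound is Lemma~\ref{lem:three}, and the upper bound is Lemma~\ref{lem:ternary} with $n=\lfloor\ell/2\rfloor$.

For the lower bound in (3), let $s=\lfloor\sqrt d\rfloor$, and let $f\neq g$ be parallel. A clash yields distance $1$ in a binary model, as in the proof of Lemma~\ref{lem:three}. Otherwise there is a disagreement $(i,p)$, $(j,q)$, of type $r$ say. Give every variable the value set $\{1,\ldots,s\}^2$. Let $\kappa_r$ output $(\xi,\xi)$ with $\xi$ uniform. Let every other vertex of $p$ copy the first coordinate of its predecessor on $p$, let every other vertex of $q$ copy the second coordinate of its predecessor on $q$, and make all remaining coordinates constant. The first coordinate of the $i$th output then equals the second coordinate of the $j$th with probability $1$ in the diagram that identifies the two addresses, and with probability $1/s$ in the other. So $\Delta_d(\ell)\geq1-1/s$. Lemma~\ref{lem:limit}, with $n=\lfloor\ell/2\rfloor$, gives the limit.
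\end{proof}

\begin{rem}
The event used in Lemma~\ref{lem:three} is impossible under one of the two morphisms. So $O(\ell)$ independent runs of a suitable three-valued network tell any two distinct morphisms apart with error probability at most $1/3$. Since total variation is subadditive over independent runs, Lemma~\ref{lem:ternary} shows that $\Omega(\ell)$ runs are necessary in the worst case. With four values, the number of runs can be bounded independently of the graph.
\end{rem}

\section{Conclusion}

The transfer of equations from a causal theory to its models can be reversed, for all equations at once, in almost every causal Bayesian network with three-valued variables. We have located the variables that need the third value, and shown that withholding it produces equations with no finite axiomatization. Three values separate distinct morphisms by a margin inversely proportional to the depth in the worst case, and four is the least number for which the margin stays bounded away from zero.

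Two questions remain open. We have exhibited infinitely many independent equations of binary networks, but have not described all of them. Also, our separating models use the fact that a mechanism occurs at most once along a directed path, so that it can be instructed which argument to copy. In a free Markov category whose generators may be composed with themselves, this is no longer available, and we do not know whether any fixed number of values suffices.

\begin{thebibliography}{99}

\bibitem{CT} T.~M. Cover and J.~A. Thomas, \emph{Elements of information theory}, 2nd ed., Wiley, 2006.

\bibitem{Fong} B.~Fong, \emph{Causal theories: a categorical perspective on Bayesian networks}, Master's thesis, University of Oxford, 2012, arXiv:1301.6201.

\bibitem{Fritz} T.~Fritz, \emph{A synthetic approach to Markov kernels, conditional independence and theorems on sufficient statistics}, Adv. Math. \textbf{370} (2020), 107239.

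\bibitem{FL} T.~Fritz and W.~Liang, \emph{Free gs-monoidal categories and free Markov categories}, Appl. Categ. Structures \textbf{31} (2023), no.~2, article 21.

\bibitem{HHP} M.~Hasegawa, M.~Hofmann, and G.~Plotkin, \emph{Finite dimensional vector spaces are complete for traced symmetric monoidal categories}, Pillars of Computer Science, Lecture Notes in Comput. Sci., vol. 4800, Springer, 2008, pp.~367--385.

\bibitem{JKZ} B.~Jacobs, A.~Kissinger, and F.~Zanasi, \emph{Causal inference by string diagram surgery}, Foundations of Software Science and Computation Structures, Springer, 2019, pp.~313--329.

\bibitem{JKLM} V.~Jain, F.~Koehler, J.~Liu, and E.~Mossel, \emph{Accuracy-memory tradeoffs and phase transitions in belief propagation}, Conference on Learning Theory, 2019.

\bibitem{Kis} A.~Kissinger, \emph{Finite matrices are complete for (dagger-)hypergraph categories}, 2014, arXiv:1406.5942.

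\bibitem{Meek} C.~Meek, \emph{Strong completeness and faithfulness in Bayesian networks}, Uncertainty in Artificial Intelligence, 1995, pp.~411--418.

\bibitem{Sel} P.~Selinger, \emph{Finite dimensional Hilbert spaces are complete for dagger compact closed categories}, Log. Methods Comput. Sci. \textbf{8} (2012), no.~3.

\bibitem{WSF} E.~Wolfe, R.~W. Spekkens, and T.~Fritz, \emph{The inflation technique for causal inference with latent variables}, J. Causal Inference \textbf{7} (2019), no.~2.

\bibitem{YZ} Y.~Yin and J.~Zhang, \emph{Markov categories, causal theories, and the do-calculus}, 2022, arXiv:2204.04821.

\end{thebibliography}

\end{document}
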